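# Exact Full-Graph Training of Graph Convolutional Networks on Expanders: Tight Synchronization Bounds in Real Arithmetic

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed full-graph training of a graph convolutional network (GCN) exchanges features at each of $L$ layers in each of $T$ iterations. PipeGCN (Wan et al., 2022) reduces the number of synchronization rounds from $\Theta(TL)$ to $O(T)$, but its stale values change the iterates. We prove that no exact algorithm achieves this saving, in the following setting. The network has tanh or logistic activations and squared loss, the graph is a bounded-degree unique-neighbor expander, the model is small, and each machine holds a small fraction of the features. Algorithms use exact numbers and any number of algebraic operations, exponentials and logarithms, so they may repartition, replicate, encode and precompute.

Let the total memory be $r$ times the size of the feature matrix and large enough for backpropagation. Then the optimal number of rounds for computing $T$ steps of gradient descent is $\Theta(T\lceil L/\log r\rceil)$. When $L\gtrsim\log r$, reducing the rounds to $TL/j$ multiplies the data movement by $e^{\Omega(j)}$. In particular, exact training needs $\Theta(TL)$ rounds at PipeGCN's memory and communication cost. For a randomly perturbed analytic activation, these bounds hold almost surely against all smooth algorithms, and for $L\gtrsim\log r$ the data movement of vanilla training is optimal up to a constant factor.

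## 1 Introduction

A GCN alternates aggregation over graph neighborhoods with a nonlinear update (Kipf & Welling, 2017; Hamilton et al., 2017). When the features do not fit on one machine, the standard approach partitions the nodes and exchanges boundary values at every layer. Wan et al. (2022) identified two bottlenecks of this approach: the amount of communication and the frequency of synchronization. Their method, PipeGCN, removes the second by using boundary features and feature gradients from the previous iteration.

This leaves open whether the bottlenecks belong to GCN training or only to its usual implementation. Other systems distribute the computation differently (Tripathy et al., 2020; Gandhi & Iyer, 2021). Aggregation is linear, so messages can be coded. Even the activation can be split between machines, because $\tanh(a+b)$ is a rational function of $e^ae^b$. The same data are also reused in every iteration, and only the final weights are wanted. A lower bound must rule out all of these shortcuts.

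We prove such a bound for exact training with squared loss, a small model, and machines of limited memory, on bounded-degree unique-neighbor expanders. Our contributions are as follows.

- **The optimal number of rounds.** For tanh and logistic networks, the optimum over all algorithms built from algebraic operations, $\exp$ and $\log$ is $\Theta(T\lceil L/\log r\rceil)$. Here $r$ is the memory redundancy, assumed large enough for backpropagation.
- **An exponential trade-off.** For $L\gtrsim\log r$, saving a factor $j$ in rounds costs a factor $e^{\Omega(j)}$ in data movement. PipeGCN's factor-$L$ saving is therefore unavailable to exact algorithms with the same resources.
- **Arbitrary smooth computation.** After an arbitrarily small random perturbation of an analytic activation, the same bounds hold for all smooth algorithms. For $L\gtrsim\log r$, vanilla training then also moves an asymptotically optimal amount of data.

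The main step shows that an algorithm cannot advance through several layers in one round unless individual machines hold the information in the intermediate neurons. We deduce this from correctness of the final weights alone.

## 2 Background and Related Works

**Graph Convolutional Networks.** Consider a graph with $n$ nodes, a propagation matrix $P$, and features and labels $X,Y\in\mathbb R^{n\times f}$. Iteration $t$ computes

$$
H^{(t,0)}=X,\qquad Z^{(t,\ell)}=PH^{(t,\ell-1)}W^{(t,\ell)}+H^{(t,\ell-1)}W'^{(t,\ell)},\qquad H^{(t,\ell)}=\sigma(Z^{(t,\ell)}),
$$

$$
\theta^{(t+1)}=\theta^{(t)}-\eta\,\nabla_\theta\,\tfrac12\|H^{(t,L)}-Y\|_F^2 .
$$

The vector $\theta$ collects all $D$ weights. This is GraphSAGE, and omitting $W'$ gives the original GCN. We treat both, requiring $P$ to be invertible for the latter.

**Lower Bounds for a Fixed Computation.** Hong & Kung (1981) bound the data movement of every schedule of a given computation graph. Solomonik et al. (2016) prove trade-offs between synchronization and communication for such schedules. These are the closest precedents for our counting argument, and we borrow Hong and Kung's division of an execution into segments. Their bounds assume that the prescribed intermediate values are computed.

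**Lower Bounds for General Algorithms.** Abelson (1980) allows arbitrary smooth messages, but fixes the input partition and does not limit memory. Bounds in that model cannot exceed the input size, whereas training can communicate far more. In the bit model with limited memory, strong round bounds face circuit-complexity barriers (Roughgarden et al., 2018). Chung et al. (2020) obtain such bounds relative to a random oracle. Our tanh bound uses no oracle or hardness conjecture, at the price of working in exact arithmetic.

**Pipelined Training.** Wan et al. (2022) analyze the convergence of PipeGCN. Recent analyses treat predicted embeddings (Yu et al., 2026) and PipeDream (Ilin & Richtárik, 2026). Colin et al. (2019) show that depth multiplies the time needed to find an approximate stationary point. Their result concerns span-restricted methods and adversarially chosen layer functions. Ours concerns the actual GCN and its exact iterates.

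**Superpositions of Functions.** Differential constraints on superpositions have a long history; see Filom et al. (2020) for an account and for neural networks. Fefferman (1994) uses the complex poles of tanh to identify hidden neurons. We combine these two ideas with the transcendence theorem of Ax (1971).

## 3 The Proposed Lower-Bound Framework

**Overview.** We define the two costs and the admissible algorithms, state the main theorem, and describe an exact method that matches it. Proofs and explicit constants are in the appendices.

### 3.1 Bottlenecks in Exact Training

The input $\xi=(X,\theta^{(1)})$ ranges over a nonempty open set $\Omega$, which may be arbitrarily small. The constants $P,Y,\eta$ are known to all machines. A *word* is a scalar function of $\xi$.

An algorithm runs on $p$ machines for $R$ *rounds*. In round $\rho$, machine $i$ performs the *step* $(i,\rho)$: from a *working set* of at most $S$ words, it produces finitely many words. One additional step, in round $0$, has all of $X$ as its working set and represents free preprocessing.

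Each word in a later working set is an entry of $\theta^{(1)}$ or was produced in an earlier round. It is free if $\rho=1$ or if the same machine produced it in round $\rho-1$. Otherwise it is *paid*. Thus messages and reads from host memory are both paid. The *volume* $C$ counts paid words over all working sets. The *data movement* $C+pS$ also includes the initial layout. The *memory redundancy* is

$$r=\frac{pS}{nf}.$$

The algorithm is *exact* if it produces every entry of $\theta^{(T+1)}$. It need not produce any other quantity of the network. An algorithm that branches on finitely many sign tests follows one branch on some open set, so it is covered too.

### 3.2 The Admissible Algorithms

We consider two settings.

**(E) Standard activation, elementary algorithms.** The activation is $\tanh z$ or $1/(1+e^{-z})$. A step may use any finite number of complex constants, algebraic functions, exponentials and logarithms. All intermediate values are analytic on $\Omega$.

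**(G) Generic activation, smooth algorithms.** Fix a real-analytic $\sigma_0:\mathbb R\to\mathbb R$ and $\varepsilon>0$. Let

$$\sigma(z)=\sigma_0(z)+\varepsilon e^{-z^2}\sum_{m\ge0}u_m\frac{z^m}{m!},$$

where the $u_m$ are independent and uniform on $[-1,1]$. A step may apply any real $C^\infty$ map to its working set. The algorithm is chosen after $\sigma$ is revealed.

### 3.3 The Synchronization Lower Bound

A graph is an *$(\alpha,\lambda)$-expander* if, for every set $Z$ of at most $\alpha n$ nodes, at least $\lambda|Z|$ nodes outside $Z$ have exactly one neighbor in $Z$.

Random $d$-regular graphs with fixed $d\ge9$ have this property with high probability, with $\lambda=d-5$ and some $\alpha(d)>0$. Indeed, their small sets have at least $(d-\frac52)|Z|$ outside neighbors (Hoory et al., 2006, Theorem 4.16), while at most $d|Z|$ edges leave $Z$.

**Theorem 3.1 (Cost of exact training, asymptotic version).** *Fix $d$, $0<\alpha\le\frac12$ and $\lambda\ge4$. Let the graph be an $(\alpha,\lambda)$-expander of maximum degree $d$, and let the network satisfy Assumption A.1. Suppose*

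$$p(p+2)D\le nf,\qquad 4L+8d+10\le r\le\frac{\alpha p}{3\lambda},$$

*and put $k=\lceil\log_{\lambda/2}(12r)\rceil$. The following hold in setting (E), and almost surely in setting (G), with constants depending only on $d,\alpha,\lambda$.*

1. *The least number of rounds of an exact algorithm is $\Theta(T\lceil L/\log r\rceil)$.*
2. *If $L\ge2k+2$ and $j$ exceeds a constant, every exact algorithm with $R\le TL/j$ has $C+pS\ge e^{\Omega(j)}\,TLnf$.*
3. *In setting (G), if $L\ge2k+2$, every exact algorithm has $C+pS=\Omega(TLnf)$.*

### 3.4 A Matching Exact Method

The upper bound uses the ghost-zone technique from sparse linear algebra (Demmel et al., 2008). Divide the nodes evenly among the machines. Divide the layers into $\lceil L/j\rceil$ blocks of at most $j$ layers. The *halo* of a machine consists of the nodes within distance $j$ of its own.

**Algorithm 1: One exact iteration (per-machine view).**

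1. For each block in forward order, receive the block's input features on the halo. Compute and keep its output features on the machine's own nodes.
2. For each block in reverse order, receive those input features again, together with all contributions to the output gradients of the machine's own nodes. Backpropagate through the block, producing a partial weight gradient and contributions to the input gradients on the halo.
3. Machine 1 sums the partial weight gradients and produces the new weights.

The case $j=1$ is vanilla partition-parallel training.

## 4 Comparison with PipeGCN

On a bounded-degree graph, an iteration of PipeGCN takes one round for its local passes and one for its weight update. It needs redundancy $O(L)$ and volume $O(Lnf)$ per iteration.

**Corollary 4.1.** *Under the hypotheses of Theorem 3.1, suppose $r=O(L)$. Among exact algorithms of volume $O(TLnf)$, the optimal number of rounds is $\Theta(TL)$.*

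*Table 1: Costs under the hypotheses of Corollary 4.1.*

| Method | Exact | Volume | Rounds |
|---|---|---|---|
| Vanilla training | yes | $O(TLnf)$ | $O(TL)$ |
| Any exact algorithm at this volume | yes | $O(TLnf)$ | $\Omega(TL)$ |
| Exact algorithm with fewest rounds | yes | unrestricted | $\Theta(TL/\log L)$ |
| PipeGCN | no | $O(TLnf)$ | $2T$ |

**Scope.** The table compares the cost of $T$ iterations, not the time to reach a given loss. The lower bounds do not cover ReLU, finite precision, or approximate outputs. In setting (E), we have not proved a volume bound for algorithms that use $\Omega(TL)$ rounds.

## 5 Conclusion

For tanh and logistic GCNs on bounded-degree unique-neighbor expanders, with a small model and limited memory, we have determined the number of rounds that exact elementary algorithms need. Replication saves only a factor logarithmic in the redundancy, and any saving costs exponentially in data movement. In this model, matching PipeGCN's synchronization cost with its resources requires changing the iterates.

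## Appendix A: Lower-Bound Proof

We first show that the neurons are algebraically independent. We then determine what the machines of an exact algorithm must know about them. Finally, expansion converts this knowledge into rounds and volume.

### A.1 Notations and Assumptions

**Assumption A.1.** We have $L\ge2$ and $\eta>0$. The matrix $P$ is nonnegative, and for $u\ne v$, $P_{uv}>0$ exactly when $uv$ is an edge. If $W'$ is omitted, $P$ is invertible and has positive diagonal.

**Assumption A.2.** The graph is an $(\alpha,\lambda)$-expander with $0<\alpha\le\frac12$ and $\lambda\ge4$.

**Assumption A.3.** $pD\le S\le\alpha nf/(3\lambda)$.

Fix $\kappa$ such that $\widetilde P=P+\kappa I$ is invertible, taking $\kappa=0$ if $W'$ is omitted. Let $\Bbbk$ be the countable field generated by $\eta$ and the entries of $P$ and $Y$.

We identify each function with its Taylor series in $x=\xi-\xi_0$ at a base point $\xi_0\in\Omega$. In (E) any base point works, and in (G) we choose it below. Let $\mathbb F$ be the fraction field of $\mathbb C[[x]]$. The gradient $\nabla$ is taken in $x$, and spans of gradients are over $\mathbb F$.

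A step *knows* $z$ if $\nabla z$ lies in the span of the gradients of its working set. Equivalently, every vector field $\Xi=\sum_i c_i\partial_i$ that kills the working set also kills $z$. By linear algebra, it suffices to test vector fields over any subfield that contains the working set and is closed under differentiation. A step knows every value it computes.

A *neuron* is a tuple $a=(t,\ell,v,i)$, and its *stage* is $(t,\ell)$. Stages are ordered lexicographically. Write $\mathcal N$ for the set of neurons, and put

$$z_a=Z^{(t,\ell)}_{vi},\qquad h_a=\sigma(z_a),\qquad g_a=\sigma'(z_a).$$

Knowing $a$ means knowing $z_a$.

For $\ell\ge2$, the *parents* of $a$ are all neurons of stage $(t,\ell-1)$ at $v$ and its neighbors. For $\ell=1$ and $t\ge2$, they are all neurons of stage $(t-1,L)$. *Ancestors* are defined transitively, so they include every neuron of every earlier iteration. We also give the output $z_{\rm out}=W^{(T+1,1)}_{11}$ all neurons of stage $(T,L)$ as parents.

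The weight update is

$$\theta^{(t+1)}=\theta^{(t)}-\eta\sum_{b\text{ in stage }(t,L)}(h_b-Y_b)\,g_b\,\partial_\theta z_b. \tag{1}$$

Hence $z_a$ is a polynomial over $\Bbbk$ in $\xi$ and the $h_c,g_c$ of its ancestors. If $b$ is a parent of $z=z_a$ or of $z=z_{\rm out}$, then

$$z=w\,\psi_b+u, \tag{2}$$

where $\psi_b=h_b$ within an iteration and $\psi_b=(h_b-Y_b)g_b$ across iterations. The polynomial $w$ involves only $\xi$ and ancestors of $b$. The polynomial $u$ involves only $\xi$ and neurons $c\ne b$ whose stage is no later than that of $b$.

Within iteration $t$, the Jacobian of $Z^{(t,\ell)}$ in $X$, with $\theta^{(t)}$ held fixed, is

$$J^{(t,\ell)}=M_\ell\Gamma_{\ell-1}M_{\ell-1}\cdots\Gamma_1M_1,\qquad M_\ell=P\otimes [W^{(t,\ell)}]^\top+I\otimes [W'^{(t,\ell)}]^\top.$$

Here $\Gamma_\ell$ is the diagonal matrix of the $g_a$ in stage $(t,\ell)$. Let $J_a$ denote the row of neuron $a$. By the chain rule,

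$$(J_a,0)\in\operatorname{span}\big(\nabla z_a,\ \nabla\theta^{(t)}_1,\dots,\nabla\theta^{(t)}_D\big). \tag{3}$$

### A.2 Independent Neurons

**Lemma A.1.** *In (E), the series $\xi_i$ and $h_a$ are algebraically independent over $\mathbb C$. In (G), almost surely there is a dense set of $\xi_0$ for which the coordinates of $\xi_0$ and the numbers*

$$s_{a,m}=\sigma^{(m)}(z_a(\xi_0))/m!\qquad(a\in\mathcal N,\ m\ge0)$$

*are algebraically independent over $\Bbbk$. In both cases it follows that:*

1. *The entries of $X$ and $\theta^{(t)}$ are algebraically independent over $\Bbbk$, and every $M_\ell$ is invertible.*
2. *The $g_a$ of a stage are algebraically independent over the field generated by $\Bbbk$, $\xi$ and the $h_c,g_c$ of earlier stages.*
3. *The coefficient $w$ in (2) is nonzero.*

We use the following theorem of Ax (1971). If $v_1,\dots,v_m\in\mathbb C[[x]]$ are $\mathbb Q$-linearly independent modulo constants, then

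$$\operatorname{trdeg}_{\mathbb C}\mathbb C(v_1,\dots,v_m,e^{v_1},\dots,e^{v_m})\ge m+\operatorname{rank}(\nabla v_1,\dots,\nabla v_m).$$

For a $\mathbb Q$-space $V$ with $\mathbb C\subseteq V\subseteq\mathbb C[[x]]$, let $\mathbb F_V$ be the algebraic closure of $\mathbb C(x,V,e^V)$ inside $\mathbb F$. Call $V$ a *tower* if it is obtained from $\mathbb C$ by finitely many extensions $V'\to V'+\mathbb Qv$ with $v\in\mathbb F_{V'}$ or $e^v\in\mathbb F_{V'}$. For a tower, $\mathbb F_V$ is closed under differentiation, and

$$\operatorname{trdeg}_{\mathbb C(x)}\mathbb F_V=\dim_{\mathbb Q}(V/\mathbb C). \tag{4}$$

The upper bound is immediate. For the lower bound, apply Ax's theorem to a basis of $V/\mathbb C$ together with multiples $c_ix_i$, choosing the constants $c_i$ to preserve linear independence.

*Proof of Lemma A.1.* **The consequences.** Suppose independence holds for the iterations before $t$. In the polynomial expression for $\theta^{(t)}$, specialize every $g_c$ to zero. In (E) this is done by setting $h_c=1$, since $g_c$ equals $1-h_c^2$ or $h_c(1-h_c)$. By (1), $(X,\theta^{(t)})$ specializes to $(X,\theta^{(1)})$, which proves its independence. The matrix $M_\ell$ specializes to $\widetilde P\otimes I$, so it is invertible. This proves item 1, and item 2 is immediate.

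For item 3, $w$ is a nonzero linear form in the weights when $b$ is in the same iteration. Across iterations, $-w/\eta$ is a polynomial with nonnegative coefficients in $X$, the weights of $b$'s iteration, and the $g_c$ of that iteration. By Assumption A.1, it is positive when all these variables equal one. Items 1 and 2 now give $w\ne0$.

**Setting (E).** Adding the $z_a$ in stage order gives a tower. By (4), it suffices to show that they are $\mathbb Q$-independent modulo constants. We induct on the stage.

Suppose a relation has last stage $(t,\ell)$, with coefficients $c\in\mathbb Q^{n\times f}$ on that stage. If $\ell\ge2$, comparing coefficients of the independent variables $H^{(t,\ell-1)}$ gives $cM_\ell=0$, where $c$ is read as a row vector. If $(t,\ell)=(1,1)$, differentiating in $X$ gives $cM_1=0$. In both cases $c=0$.

If $\ell=1<t$, then $\langle c,Z^{(t,1)}\rangle=\langle\Delta,\theta^{(t)}\rangle$, where $\Delta=(X^\top P^\top c,\ X^\top c)$ is supported on the first-layer weights. Its second component is omitted when $W'$ is. By (1), the coefficient of $h_b^3$ gives $\langle\Delta,\partial_\theta z_b\rangle=0$ for all $b$ in stage $(t-1,L)$. The map from variations of $Z^{(t-1,1)}$ to variations of $Z^{(t-1,L)}$ is invertible. So the variation of $Z^{(t-1,1)}$ in direction $\Delta$ vanishes. Its inner product with $c$ is $\|\Delta\|^2$. Thus $\Delta=0$ for all real $X$, and $c=0$.

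**Setting (G).** The $z_a$ are distinct as formal polynomials in $(\xi,h,g)$, because they are distinct for tanh. Fix $\xi_0$ with coordinates algebraically independent over $\Bbbk$. Fix also a nonzero polynomial $\Phi$ over $\Bbbk(\xi_0)$ in the $s_{a,m}$ with $m\le q$, where $q\ge1$.

Choose real target values for these variables such that $\Phi\ne0$ and the resulting numbers $z_a$ are distinct. Condition on all but the first $(q+1)|\mathcal N|$ coefficients $u_m$. By Hermite interpolation, some real choice of the remaining coefficients gives $\sigma$ the target Taylor coefficients at these points. By induction on stages, training from $\xi_0$ then realizes the targets.

So $\Phi$ is a real-analytic function of these $u_m$ that is not identically zero, and it vanishes with probability zero. Take a union over all $\Phi$ and a countable dense set of $\xi_0$. ∎

In (G), we now fix $\xi_0$ as in the lemma so that every working set has locally constant Jacobian rank there. This is possible because the latter condition holds on a dense open subset of $\Omega$.

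### A.3 What an Exact Algorithm Must Know

The next lemma is a form of the standard comparison of good filtrations (Hotta et al., 2008). We write $\operatorname{sym}E$ for the principal symbol of a differential operator, so that $\operatorname{sym}\Xi\,(\nabla z)=\Xi z$ for a vector field.

**Lemma A.2.** *Let $\mathbb K\subseteq\mathbb F$ be a field closed under differentiation. Let $\Xi_1,\dots,\Xi_m$ be nonzero vector fields over $\mathbb K$, with $m\ge1$, and let $\mu_1,\dots,\mu_m\in\mathbb K$. There is a differential operator $E$ over $\mathbb K$ whose symbol is a positive power of $\prod_j\operatorname{sym}\Xi_j$, such that $E(\mu_j\varphi)=0$ whenever $\varphi\in\mathbb F$ and $\Xi_j\varphi=0$.*

*Proof.* Let $\mathcal D$ be the ring of differential operators over $\mathbb K$, and let $\mathcal D_e$ consist of those of order at most $e$. Filter the left module $\mathcal M=\bigoplus_j\mathcal D/\mathcal D\Xi_j$ by the images $\mathcal M_e$ of $\bigoplus_j\mathcal D_e$. Put $Q=\Xi_1\cdots\Xi_m$. Since symbols commute, $Q\mathcal M_e\subseteq\mathcal M_{e+m-1}$.

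Let $\mu=(\mu_1,\dots,\mu_m)\in\mathcal M_0$. With the induced filtration, $\operatorname{gr}(\mathcal D\mu)$ is a submodule of $\operatorname{gr}\mathcal M$, which is finitely generated over the polynomial ring $\operatorname{gr}\mathcal D$. By Hilbert's basis theorem, it is generated by the leading terms of finitely many elements $E_i\mu$. Let $c$ bound the orders of the $E_i$. Subtracting leading terms and inducting on $e$ gives

$$\mathcal D\mu\cap\mathcal M_e\subseteq\mathcal D_{e+c}\,\mu.$$

Now $Q^{c+1}\mu\in\mathcal M_{(c+1)(m-1)}$. Hence $Q^{c+1}\mu=Q'\mu$ for some $Q'$ of order at most $(c+1)m-1$. The operator $E=Q^{c+1}-Q'$ has the required symbol, and $E\circ\mu_j\in\mathcal D\Xi_j$ for every $j$. ∎

**Proposition A.3.** *For every exact algorithm there are sets $\varnothing=\mathcal N_0\subseteq\dots\subseteq\mathcal N_R=\mathcal N$, each closed under taking parents, with the following properties.*

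* **(K1)** *If a step in round $\rho\ge1$ knows $a$, then $a\in\mathcal N_\rho$, and that step knows every ancestor of $a$ outside $\mathcal N_{\rho-1}$.*
* **(K2)** *If $b\notin\mathcal N_{\rho-1}$ is a parent of a neuron in $\mathcal N_\rho$, then some step in round $\rho$ knows $b$.*

*In (G), every neuron of $\mathcal N_\rho\setminus\mathcal N_{\rho-1}$ is known by a step in round $\rho$.*

#### Proof in setting (E)

Put $y_a=e^{2z_a}$ for tanh and $y_a=e^{z_a}$ for the logistic function. Then $h_a$ is a Möbius function of $y_a$ with its pole at $-1$. Since $\partial_ih_a=g_a\partial_iz_a$ and $g_a$ is quadratic in $h_a$, all derivatives of $z_a$ are polynomials in $x$ and the $h_c$ of its ancestors.

**A deformation.** Fix a tower $V$, and let

$$B=\Big\{c\in\mathbb Q^{\mathcal N}:\sum_ac_az_a\in V\Big\}.$$

Adding all the $z_a$ to $V$ gives another tower. By (4), $\mathbb F_V(y)$ has transcendence degree $|\mathcal N|-\dim B$ over $\mathbb F_V$.

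Extend a basis of the saturated sublattice $B\cap\mathbb Z^{\mathcal N}$ to a basis of $\mathbb Z^{\mathcal N}$. The monomials in $y$ given by the first $\dim B$ vectors lie in $\mathbb F_V$. The remaining ones are therefore algebraically independent over $\mathbb F_V$. Consequently, every integer vector $\chi\perp B$ defines an embedding

$$\iota:\mathbb F_V(y)\to\mathbb F(\tau),\qquad\iota(y_a)=\tau^{\chi_a}y_a,$$

which fixes $\mathbb F_V$. Here $\tau$ is an indeterminate.

Suppose $\chi_b\ne0$, and choose $\tau_0$ in an algebraic closure of $\mathbb F$ with $\tau_0^{\chi_b}=-1/y_b$. Then $\iota(h_b)$ has a simple pole at $\tau_0$. By Lemma A.1, the elements $\tau_0^{\chi_c}y_c$ with $c\ne b$ are algebraically independent over $\mathbb C(x)$. So all other $\iota(h_c)$ are regular at $\tau_0$, and their values there are algebraically independent over $\mathbb C(x)$.

**Claim 1.** *If a polynomial $u\in\mathbb C[x,h]$ lies in $\mathbb F_V$ and involves $h_b$, then $z_b\in V$.*

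Otherwise, choose an integer vector $\chi\perp B$ with $\chi_b\ne0$. The leading coefficient of $u$ in $h_b$ has a nonzero value at $\tau_0$, so $\iota(u)$ has a pole. This contradicts $\iota(u)=u$.

In particular, by (2), the set $\{a:z_a\in V\}$ is closed under taking parents.

**Claim 2.** *Let $E$ be a differential operator of order $e\ge1$ over $\mathbb F_V$ with $Ez_a=0$. If $b$ is a parent of $a$ and $z_b\notin V$, then $\operatorname{sym}E\,(\nabla z_b)=0$.*

First, no element $z_b+\sum_cq_cz_c$ lies in $V$, where the $q_c$ are rational and $c$ ranges over ancestors of $b$. Such an element involves the $h$-variable of every parent of $b$. Claim 1 would then put all ancestors of $b$, and hence $z_b$, in $V$.

We can therefore choose an integer vector $\chi\perp B$ that vanishes on the ancestors of $b$ and has $\chi_b\ne0$. Write $z_a=w\psi_b+u$ as in (2). The expression $Eu$ does not involve $h_b$, so $\iota(Eu)$ is regular at $\tau_0$.

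The expression $E(w\psi_b)$ is a polynomial in $h_b$ whose coefficients are fixed by $\iota$. Here $\psi_b$ has degree $1$ or $3$ in $h_b$, and each derivative that falls on $h_b$ raises the degree by one. So the degree is at most $\deg\psi_b+e$, and the coefficient in that degree is a nonzero constant times $w\operatorname{sym}E\,(\nabla z_b)$. Since $\iota(Ez_a)=0$ has no pole, this coefficient vanishes. This proves Claim 2.

**Construction of the sets.** Start with $V_{-1}=\mathbb C$. For $\rho\ge0$, obtain $V_\rho$ from $V_{\rho-1}$ by adding:

- the arguments of all exponentials and the values of all logarithms computed in round $\rho$;
- every $z_a$ known by a step in round $\rho$.

Put $\mathcal N_\rho=\{a:z_a\in V_\rho\}$, so that $\mathcal N_{-1}=\varnothing$.

Assume inductively that $V_{\rho-1}$ is a tower whose field contains all words produced before round $\rho$. Suppose a step in round $\rho$ knows $a$. Apply Claim 2 to every vector field over $\mathbb F_{V_{\rho-1}}$ that kills the step's working set. It shows that the step knows every parent of $a$ outside $\mathcal N_{\rho-1}$. Since $\mathcal N_{\rho-1}$ is closed under taking parents, iterating gives (K1).

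Add the computed values in execution order and the known neurons in stage order. By (K1), each neuron is added after its ancestors. Hence $V_\rho$ is a tower, and its field contains all words produced in round $\rho$. This completes the induction.

If the preprocessing step knew a neuron, it would know one in stage $(1,1)$. This is impossible, because those neurons depend on $\theta^{(1)}$. Since that step knows every element of $V_0$, we get $\mathcal N_0=\varnothing$. Exactness gives $z_{\rm out}\in\mathbb F_{V_R}$, so Claim 1 gives $\mathcal N_R=\mathcal N$.

For (K2), let $a\in\mathcal N_\rho$ have a parent $b\notin\mathcal N_{\rho-1}$. By construction, $z_a=\sum_j\varphi_j$, where $j$ ranges over the steps up to round $\rho$ and step $j$ knows $\varphi_j$. All their working sets lie in $\mathbb F_{V_{\rho-1}}$.

Suppose none of these steps knows $b$. Choose vector fields $\Xi_j$ over $\mathbb F_{V_{\rho-1}}$ that kill the respective working sets and satisfy $\Xi_jz_b\ne0$. Lemma A.2, with all $\mu_j=1$, gives an operator $E$ over this field with $Ez_a=0$ and $\operatorname{sym}E\,(\nabla z_b)\ne0$. This contradicts Claim 2. So some step knows $b$, and it lies in round $\rho$ because $b\notin\mathcal N_{\rho-1}$. ∎

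#### Proof in setting (G)

Let $\mathcal N_\rho$ consist of the neurons known by a step in some round up to $\rho$. We prove the following statement.

> If a step knows $z=z_a$ or $z=z_{\rm out}$, then each parent $b$ is known by that step or by a step in an earlier round.

All assertions follow from it, with $\mathcal N_0=\varnothing$ for the same reason as above.

By the constant rank theorem, $z$ is a power series in the centered words of the step's working set. Here centering means subtracting the constant term. Each of these centered words is in turn a coordinate of $x$ or a power series in an earlier centered working set.

For $m\ge2$, Lemma A.1 gives a derivation $\delta_m$ of the field $\mathbb R$ with $\delta_ms_{b,m}=1$ that kills $\Bbbk$, the coordinates of $\xi_0$, and every other $s_{c,m'}$. Apply it to series coefficientwise. For a list $A$ of centered series,

$$\delta_m\big(\varphi(A)\big)=(\delta_m\varphi)(A)+\sum_i(\partial_i\varphi)(A)\,\delta_mA_i.$$

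This holds because each coefficient of $\varphi(A)$ is an integer polynomial in finitely many coefficients of $\varphi$ and $A$. Expanding recursively gives a finite sum

$$\delta_mz=\sum_j\mu_j\varphi_{j,m}.$$

The multipliers $\mu_j$ do not depend on $m$. Each index $j$ is attached to the given step or to a step in an earlier round, and that step knows $\varphi_{j,m}$ for all $m$.

Suppose none of these steps knows $b$. Lemma A.2 gives one operator $E$ with $E\delta_mz=0$ for all $m\ge2$ and $\operatorname{sym}E\,(\nabla z_b)\ne0$. Put $\omega=z_b-z_b(\xi_0)$. By (2),

$$\delta_mz=w\,\omega^m\qquad\text{or}\qquad\delta_mz=w\big(g_b\,\omega^m+m(h_b-Y_b)\,\omega^{m-1}\big).$$

Thus $\omega^{-m}E\delta_mz$ is a polynomial in $m$ over $\mathbb F$. Its leading coefficient is $w\operatorname{sym}E\,(\nabla\omega/\omega)$, multiplied by $(h_b-Y_b)/\omega$ in the second case. This coefficient is nonzero, so the polynomial cannot vanish for all $m\ge2$. ∎

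### A.4 Ranks of Sets of Neurons

Put $\nu=\lambda/2\ge2$. Write $M[I,F^c]$ for the submatrix of $M$ with rows in $I$ and columns outside $F$.

**Lemma A.4.** *If $|I|\le\alpha nf/\lambda$, then $\operatorname{rank}M_\ell[I,F^c]\ge|I|-|F|/\nu$ for every $F$.*

*Proof.* First let $I_0,F_0$ be sets of nodes. Consider the space of row vectors $c$ supported on $I_0$ for which $c\widetilde P$ is supported on $F_0$. Its dimension is at most $|F_0|$, because $\widetilde P$ is invertible.

If $|I_0|\le\alpha n$, take a vector of maximal support $Z$ in this space. Every outside node with exactly one neighbor in $Z$ lies in $F_0$. So the dimension is at most $|Z|\le|F_0|/\lambda$. Combining the two cases gives, for all $I_0,F_0$,

$$\operatorname{rank}\widetilde P[I_0,F_0^c]\ge|I_0|-\frac{|F_0|}{\lambda}-\frac{|I_0||F_0|}{\alpha n}. \tag{5}$$

Suppose $I$ contains $k_v$ neurons at node $v$, and $F^c$ contains $m_v$. For $1\le j\le f$, put $I_j=\{v:k_v\ge j\}$ and $F_j=\{v:m_v<j\}$. Then $\sum_j|I_j|=|I|$ and $\sum_j|F_j|=|F|$. By averaging, some permutation $\pi$ satisfies $\sum_j|I_j||F_{\pi(j)}|\le|I||F|/f$.

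The weights are algebraically independent, so it suffices to attain the claimed rank at one specialization. Take $W'=\kappa W$ and

$$W^\top=O\,\Delta_\tau\,\Pi\,\Delta_\tau\,O,\qquad\Delta_\tau=\operatorname{diag}(\tau,\tau^2,\dots,\tau^f).$$

Here $\Pi$ has ones in positions $(j,\pi(j))$, and $O$ is a Cauchy matrix, so all its minors are nonzero.

As $\tau\to0$, the span of any $q$ rows of $O\Delta_\tau$ tends to the span of the first $q$ coordinate vectors. The same holds for columns of $\Delta_\tau O$. After invertible row and column operations within each node, $M_\ell[I,F^c]$ therefore tends to $\bigoplus_j\widetilde P[I_j,F_{\pi(j)}^c]$. By (5), its rank for small $\tau\ne0$ is at least

$$|I|-\frac{|F|}{\lambda}-\frac{|I||F|}{\alpha nf}\ge|I|-\frac{2|F|}{\lambda}.\qquad∎$$

The next proof uses a layered cut formula of the kind known for linear relay networks (Avestimehr et al., 2011).

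**Lemma A.5.** *Let $k\ge1$, and let $\mathcal K$ be a set of neurons of iteration $t$ in layers above $k$. Let $U$ be spanned by rows $J_c$ from earlier iterations. Let $\operatorname{rk}(\mathcal K)$ be the rank of $\{J_a:a\in\mathcal K\}$ modulo $U$. If $\dim U+\operatorname{rk}(\mathcal K)\le3S$, then*

$$|\mathcal K|\le2\operatorname{rk}(\mathcal K)+6S\nu^{-k}.$$

*Proof.* Suppose $\Gamma$ is diagonal, with entries algebraically independent over a field containing the entries of $M$ and $J$. By Cauchy–Binet, $\operatorname{rank}(M\Gamma J)$ is the largest size of a set indexing both independent columns of $M$ and independent rows of $J$. The matroid intersection theorem (Edmonds, 1970) then gives

$$\operatorname{rank}(M\Gamma J)=\min_F\big(\operatorname{rank}M[\cdot,F^c]+\operatorname{rank}J[F,\cdot]\big).$$

Write $\mathcal K_\ell$ for the part of $\mathcal K$ in layer $\ell$, and set $F_L=\mathcal K_L$. For $\ell=L,\dots,2$, apply this formula to the rows $F_\ell$ of $M_\ell\Gamma_{\ell-1}J^{(t,\ell-1)}$, working modulo $U$ and the rows of $\mathcal K_{<\ell}$. Lemma A.1(2) supplies the independence. We obtain a set $F_{\ell-1}$ with

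$$\operatorname{rk}(\mathcal K_{<\ell}\cup F_\ell)=c_\ell+\operatorname{rk}(\mathcal K_{<\ell}\cup F_{\ell-1}),\qquad c_\ell=\operatorname{rank}M_\ell[F_\ell,F_{\ell-1}^c].$$

We may take $F_{\ell-1}\supseteq\mathcal K_{\ell-1}$, since this enlargement increases neither term. With $c_1=\operatorname{rk}(F_1)$, we have $\sum_\ell c_\ell=\operatorname{rk}(\mathcal K)$.

Invertibility of the $M_\ell$ gives $|F_1|\le c_1+\dim U$ and $|F_\ell|\le c_\ell+|F_{\ell-1}|$. Hence every $|F_\ell|$ is at most $3S\le\alpha nf/\lambda$. Lemma A.4 now improves the recursion to $|F_\ell|\le c_\ell+|F_{\ell-1}|/\nu$, so

$$|\mathcal K_\ell|\le|F_\ell|\le\sum_{j\le\ell}\nu^{j-\ell}c_j+3S\nu^{1-\ell}.$$

Sum over $\ell>k$ and use $\nu\ge2$. ∎

### A.5 Counting Volume and Rounds

A *discovery* is a pair consisting of a step $(i,\rho)$ and a neuron $a\notin\mathcal N_{\rho-1}$ that it knows. Several machines may discover the same neuron, but by (K1) only in the same round.

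By (3) and the invertibility of $J^{(t,\ell)}$,

$$\text{a step }(i,\rho)\text{ knows at most }S+D\le2S\text{ neurons of any one stage.} \tag{6}$$

**Lemma A.6.** *If $k\ge1$ and $\nu^k\ge12r$, there are at most $9(C+pS)+Tnf$ discoveries in layers above $k$.*

*Proof.* List the events of machine $i$ round by round: first its paid words, then its discoveries above layer $k$ in stage order. Iteration numbers of discoveries are nondecreasing along the list, because each $\mathcal N_\rho$ contains the ancestors of its members. Before the first discovery of each iteration $t$, insert the $D$ entries of $\theta^{(t)}$ as additional paid words.

Cut each list into segments with at most $S$ paid words. The total number of segments can be taken to be

$$G\le p+\frac{C+pTD}{S}.$$

By (3), the vectors $(J_a,0)$ of the discoveries in a segment lie in the span of the gradients of three collections:

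- the at most $S$ words held when the segment begins;
- the at most $S$ paid words in the segment;
- the most recent weight vector inserted before the segment.

Their rank is therefore at most $3S$. Apply Lemma A.5 to each iteration in the segment, taking $U$ to be the span of the segment's rows from earlier iterations. The ranks $\operatorname{rk}(\mathcal K)$ sum to at most $3S$ per segment.

At most $G+pT$ pairs of a segment and an iteration contain a discovery. So the number of discoveries is at most

$$6SG+6S\nu^{-k}(G+pT)\le9(C+pS+pTD)+\tfrac12Tnf.$$

Assumptions A.2 and A.3 give $9pD\le nf/2$, which completes the proof. ∎

Call a stage *crowded after round $\rho$* if more than $\alpha n/3$ nodes have a neuron of that stage in $\mathcal N_\rho$. The crowded stages form an initial segment of the stage order. None is crowded after round $0$, and all are crowded after round $R$.

**Lemma A.7.** *Suppose $(t,\ell)$ is not crowded after round $\rho-1$.*

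1. *If $t<T$, no neuron of stage $(t+1,2)$ lies in $\mathcal N_\rho$.*
2. *If $j\ge1$ and $(t,\ell+j+1)$ is crowded after round $\rho$, then round $\rho$ has at least $\frac{\alpha}{6}nf(\lambda^j-2)$ discoveries in stage $(t,\ell)$.*

*Proof.* For item 1, a parent of such a neuron lies outside $\mathcal N_{\rho-1}$, since all of stage $(t,\ell)$ are its ancestors. By (K2) and (K1), a single step would know at least $(1-\alpha/3)nf>2S$ neurons of stage $(t,\ell)$. This contradicts (6).

For item 2, put $\Lambda=\lambda^j$, and write $N[Z]$ for the nodes within distance $j$ of $Z$. By expansion, $|N[Z]|\ge\Lambda|Z|$ whenever $|N[Z]|\le\alpha n$. Let $K$ be the set of nodes with a neuron of stage $(t,\ell)$ in $\mathcal N_{\rho-1}$, so that $|K|\le\alpha n/3$.

For a node $v$, put $a_v=(t,\ell+j,v,1)$. Define

$$Z_0=\{v:a_v\in\mathcal N_{\rho-1}\},\qquad Z_i=\{v:\text{step }(i,\rho)\text{ knows }a_v\}.$$

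By (K2), the union $Z$ of these sets has more than $\alpha n/3$ nodes. Also $N[Z_0]\subseteq K$.

Put $b_i=|N[Z_i]\setminus K|$. By (K1), machine $i$ discovers all $f$ neurons of stage $(t,\ell)$ at each of these $b_i$ nodes. By (6), $b_i\le2S/f\le\alpha n/3$.

Start with $Z^*=Z_0$. While some $i$ has $\Lambda|Z_i\setminus Z^*|>2b_i$, add $Z_i$ to $Z^*$. Let $b^*$ be the sum of $b_i$ over the added indices. We claim that $b^*\le|K|$ throughout. If this holds before an addition, then afterwards $|N[Z^*]|\le|K|+b^*\le\alpha n$. Expansion gives

$$2b^*\le\Lambda|Z^*|\le|K|+b^*,$$

which restores the claim.

At termination, $\Lambda|Z^*|\le2|K|$ and $\Lambda|Z\setminus Z^*|\le2\sum_ib_i$. Hence

$$\sum_ib_i\ge\frac{\Lambda|Z|}{2}-|K|\ge\frac{\alpha n}{6}(\Lambda-2).\qquad∎$$

### A.6 Proof of the Main Theorem

**Theorem A.8 (Cost of exact training, explicit version).** *Under Assumptions A.1–A.3, let $k$ be the least positive integer with $(\lambda/2)^k\ge12r$. In setting (E), and almost surely in setting (G), every exact algorithm satisfies*

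$$R\ge T\left\lceil\frac{L-1}{2+\log_\lambda(2+12r/\alpha)}\right\rceil, \tag{7}$$

$$9(C+pS)+Tnf\ \ge\ \frac{\alpha}{6}\,Rnf\left(\lambda^{T(L-k)/R-2}-2\right). \tag{8}$$

*In setting (G), it also satisfies*

$$9(C+pS)\ge T(L-k-1)\,nf. \tag{9}$$

*Proof.* Fix an integer $q\ge1$. Let $m_\rho$ count the stages in layers above $q$ that become crowded in round $\rho$. By Lemma A.7(1), they are consecutive layers of a single iteration. By Lemma A.7(2), the first of them has at least

$$\frac{\alpha}{6}nf\big(\lambda^{m_\rho-2}-2\big) \tag{10}$$

discoveries in that round. When $m_\rho\le2$, this expression is negative and the bound is trivial.

By (6), a round has at most $2pS=2rnf$ discoveries in one stage. Thus $m_\rho\le2+\log_\lambda(2+12r/\alpha)$. Taking $q=1$, each iteration has $L-1$ counted stages, and no round serves two iterations. This proves (7).

Now take $q=k$, so that $\sum_\rho m_\rho\ge T(L-k)$. Sum (10) over all rounds, apply Jensen's inequality, and compare with Lemma A.6. This proves (8).

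In (G), Proposition A.3 says that every neuron is discovered at least once. Lemma A.6 then gives (9). ∎

*Proof of Theorem 3.1.* Its hypotheses imply Assumptions A.1–A.3. Inequality (7) gives the lower bound in part 1, and Appendix B gives the upper bound. Inequality (9) gives part 3.

For part 2, put $\zeta=T(L-k)/R\ge j/2$. The function $(\lambda^{\zeta-2}-2)/\zeta$ is increasing for $\zeta\ge1$. So, for $j\ge6$, inequality (8) yields

$$C+pS\ge\left(\frac{\alpha(\lambda^{j/2-2}-2)}{54j}-\frac19\right)TLnf.\qquad∎$$

*Proof of Corollary 4.1.* Since $r=O(L)$, we have $k=O(\log L)$ and $C+pS=O(TLnf)$. For large $L$, part 2 of Theorem 3.1 bounds $TL/R$ by a constant. For bounded $L$, inequality (7) gives $R\ge T$. Algorithm 1 with $j=1$ attains the bound. ∎

## Appendix B: Cost of the Matching Method

Algorithm 1 is exact by the chain rule, since the outputs of each block are partitioned among the machines. It uses only arithmetic, $\sigma$ and $\sigma'$, so it is admissible in both settings.

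The hypotheses of Theorem 3.1 give $p\le n$, so each machine owns at most $2n/p$ nodes. Its halo has at most $2(d+1)^jn/p$ nodes, and each node belongs to at most $(d+1)^j$ halos.

A working set contains the machine's stored features, one set of halo features, one set of incoming gradient contributions, and at most $p+2$ vectors of length $D$. Its size is at most

$$\big(2L+4(d+1)^j+1\big)\frac{nf}{p}.$$

Counting the transfers in the three phases gives

$$R=T\big(2\lceil L/j\rceil+1\big),\qquad C\le T\big(6\lceil L/j\rceil(d+1)^jnf+2pD\big).$$

If $r\ge4L+8d+10$, the working sets fit in memory for every integer $j$ with $1\le j\le\log_{d+1}(r/8)$, and this range is nonempty. Taking the largest such $j$ not exceeding $L$ gives $R=O(T\lceil L/\log r\rceil)$. Taking $j=1$ gives $R=O(TL)$ and $C=O(TLnf)$. The intermediate values show that the exponential form of the trade-off is attained. ∎
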